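# The Price of Not Sharing Multipliers: Optimal Rates for Distributed GNEP Algorithms over Noisy Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed algorithms for Generalized Nash Equilibrium Problems (GNEPs) usually exchange Lagrange multipliers. Yin's recent thesis removes this exchange for strongly monotone games with shared linear constraints. The agents transmit only their decisions, and if their multipliers start equal, they still reach the variational equilibrium (v-GNE).

This paper determines what the saving costs when the links carry martingale-difference noise with a bounded $q$-th moment, $q\ge2$. Among all algorithms that transmit only decisions, the best exponent for the decay of the mean-square distance to the v-GNE is

$$\beta(q)=\min\Big\{1,\ \frac{2(q-1)}{q+2}\Big\}.$$

The lower bound allows arbitrary memory, computation and coding. Without individual constraints, the optimal rate under bounded variance is exactly $t^{-1/2}$, whereas sharing multipliers gives $1/t$. For affine algorithms, the $t^{-1/2}$ barrier persists even under independent Gaussian noise.

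## 1 Introduction

Agents that share a constraint generally have many Generalized Nash Equilibria (GNEs). The v-GNE is the one at which they all assign the same price to the constraint. Standard distributed methods reach it by communicating these prices.

The thesis [1] shows that this communication can be dropped. Every agent integrates the same constraint residual, so the differences between local multipliers are conserved. Equal initial multipliers then lead to the v-GNE, with as little as a third of the usual traffic per iteration. The thesis names stochastic environments as a direction for further work.

As an illustration, consider two robots that must keep their midpoint on a target. If each receives the other's position with noise, their integrators drift apart. The robots still reach a GNE, but they divide the effort unequally, and their resting positions do not reveal this. To compare prices they must move away from the point they are trying to reach. I show that no algorithm escapes this conflict.

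### 1.1 Overview of the Paper

The paper makes three contributions.

1. Section 3 proves lower bounds for every algorithm that transmits only decisions. They hold for every constraint matrix that couples the agents.
2. Section 4.1 shows that a vanishing leak in the multiplier update of [1], with batching, is optimal under bounded variance.
3. Sections 4.2 and 4.3 match the exponent for all higher moments, with or without individual constraints.

## 2 Generalized Nash Equilibrium Problem (GNEP) over Noisy Links

### 2.1 Main Existing Results

The methods in [4, 5] compute the v-GNE through multiplier consensus. The multiplier-free dynamics appear in [1, 2], and [3] gives an input-to-state stability analysis for inequality constraints. All three assume exact communication.

Noisy links have been studied extensively for consensus constraints. For averaging, [6] proved convergence to a random limit and identified a tradeoff between speed and accuracy. For optimization, [7] obtained robustness to noise by exchanging a second state, while [8] used two diminishing step sizes and exchanged only iterates. For strongly convex costs, iterate-only methods reached mean-square error $O(t^{-1/2+\varepsilon})$ in [9] and then $O(t^{-1/2})$ in [10]. I know of no earlier matching lower bound. Theorem 2(b) shows that the rate of [10] is optimal among iterate-only methods that are affine on quadratic costs.

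### 2.2 Problem Formulation

Each of $N$ agents solves

$$\min_{z_v\in Z_v} f_v(z_v,\mathbf z_{-v})\quad\text{subject to}\quad A\mathbf z=\mathbf c,\qquad A=[A_1\ \cdots\ A_N].$$

Here $Z_v\subseteq\mathbb R^{n_v}$ is closed and convex, and $f_v$ is convex and differentiable in $z_v$. The pair $(f_v,Z_v)$ is private. Write $Z=\prod_vZ_v$, $F_v=\nabla_{z_v}f_v$ and $F=(F_v)_v$.

**Assumption 1.** $A$ has full row rank, and $\sum_v\operatorname{rank}A_v>\operatorname{rank}A$.

The inequality says exactly that $\{A\mathbf z=\mathbf c\}$ is not a product of individual constraint sets.

**Assumption 2.** $F$ is $\delta$-strongly monotone and $L$-Lipschitz. The v-GNE $\mathbf z^\star$ satisfies the KKT system

$$F(\mathbf z^\star)+A^\top\lambda^\star+\nu^\star=0,\qquad A\mathbf z^\star=\mathbf c,\qquad \nu^\star\in\mathcal N_Z(\mathbf z^\star),$$

with $\|\mathbf z^\star\|,\|\lambda^\star\|,\|\nu^\star\|<R$, where $\mathcal N_Z$ is the normal cone.

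Fix $A,\mathbf c,\delta,L,R$. Let $\mathcal C$ be the class of these games. Let $\mathcal C_0$ be the subclass without individual constraints, assumed nonempty.

The links form a connected, bidirectional graph that contains the cost and constraint graphs of [1]. Thus two agents are linked whenever they appear in a common constraint or one affects the other's cost. The graph may be complete. In round $t=0,1,\dots$, agent $v$ plays $z_v(t)$ and receives $z_u(t)+w_{vu}(t)$ from each neighbor $u$.

**Definition 1 (Multiplier-Free Algorithm).** An algorithm is *multiplier-free* if $z_v(t)$ is a measurable function of $t$, the data $(f_v,Z_v)$, a common random seed $\omega$, and the messages that $v$ received before round $t$. It is *affine* on a game if, for that game, these functions are deterministic and affine in the messages.

**Definition 2 (Admissible Noise).** Fix $\sigma>0$. The stacked noise $w(t)=(w_{vu}(t))$ is *$q$-admissible* if, for all $t$,

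$$\mathbb E[w(t)\mid\omega,w(0),\dots,w(t-1)]=0,\qquad \mathbb E\|w(t)\|^q\le\sigma^q.$$

For $q=2$ this is a standard model in noisy consensus [11].

> **Example 1.** Let $f_v=\frac12(z_v-r_v)^2$ for $v=1,2$, with the constraint $z_1+z_2=0$. Every feasible point is a GNE. The games $r=(0,0)$ and $r=(1,1)$ both have v-GNE $(0,0)$, with multipliers $0$ and $1$. The hybrid game $r=(1,0)$ has v-GNE $(\frac12,-\frac12)$. At the point $(0,0)$ of the hybrid game, each agent sees what it would see at the v-GNE of another game.

### 2.3 The Contribution of this Paper

Let $e_t$ be the supremum of $\mathbb E\|\mathbf z(t)-\mathbf z^\star\|^2$ over the class of games and all $q$-admissible noise. A rate for $e_t$ includes the requirement that every $e_t$ be finite.

**Theorem 1 (Optimal Exponent).** *Let $q\ge2$. On both $\mathcal C$ and $\mathcal C_0$, the supremum of the exponents $b$ for which some multiplier-free algorithm has $e_t=O(t^{-b})$ is $\beta(q)$. For $q<4$, the rate $O(t^{-\beta(q)})$ is attained on $\mathcal C_0$, and $o(t^{-\beta(q)})$ is impossible.*

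Table 1 collects the results. The lower bounds hold for time averages, and hence along a subsequence of rounds.

| Target | Algorithms | Noise | Mean-square error |
|---|---|---|---|
| Some GNE | Multiplier-free | $q\ge2$ | $O(1/t)$ |
| v-GNE | Multipliers shared | $q\ge2$ | $O(1/t)$ |
| v-GNE | Multiplier-free | $2\le q<4$ | $\Theta(t^{-2(q-1)/(q+2)})$ |
| v-GNE | Multiplier-free | $q\ge4$ | Exponent $1$ |
| v-GNE | Multiplier-free, affine on quadratic games | Gaussian | $\Theta(t^{-1/2})$ |

*Table 1: Summary of rates on $\mathcal C_0$.*

## 3 Lower Bounds for Fully Distributed Algorithms

### 3.1 Preliminaries

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Constants $C$ and $O(\cdot)$ depend only on $A,\mathbf c,\delta,L,R,\sigma,q$ and the dimensions. For $x=(\mathbf z,\lambda)$, define

$$\Psi(x)=\big(F(\mathbf z)+A^\top\lambda,\ \mathbf c-A\mathbf z\big),\qquad \Phi(x)=x-\alpha\Psi(x).$$

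The first lemma is standard. It uses the cross-term norm of [12] and [1, Section 3.3].

**Lemma 1 (Contraction).** *There are $\alpha>0$, $\rho\in(0,1)$ and a norm $\|\cdot\|_*$, depending only on $A,\delta,L$, for which $\Phi$ is a $\rho$-contraction.*

*Proof of Lemma 1.* Set $\|x\|_*^2=\|\mathbf z\|^2+\|\lambda\|^2+2\mu\lambda^\top A\mathbf z$, where $\mu=\min\{1/(2\|A\|),\ \delta/(L^2+2\|A\|^2)\}$. Let $x-x'=(\zeta,\chi)$ and $\phi=F(\mathbf z)-F(\mathbf z')$. Young's inequality gives

$$\langle\Psi(x)-\Psi(x'),x-x'\rangle_*=\zeta^\top\phi+\mu\big(\chi^\top A\phi+\|A^\top\chi\|^2-\|A\zeta\|^2\big)\ge\tfrac\delta2\|\zeta\|^2+\tfrac\mu2\|A^\top\chi\|^2.$$

Since $A$ has full row rank, $\Psi$ is strongly monotone and Lipschitz in this inner product. A small enough $\alpha$ therefore gives a contraction. ∎

When $\nu^\star=0$, the fixed point of $\Phi$ is $x^\star=(\mathbf z^\star,\lambda^\star)$. Adding a constant vector $b$ to $F$ moves this fixed point by $O(\|b\|)$.

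### 3.2 Three Games and a Spliced Trajectory

The next two lemmas generalize Example 1. They adapt the crossing argument from the theory of message spaces [13] and communication complexity [14].

**Lemma 2 (Three Games).** *Let $G_0\in\mathcal C$ have its v-GNE $\mathbf z^\star$ in the interior of $Z$. After relabeling the agents, there are $G_1,G_H\in\mathcal C$, obtained by adding linear terms to the costs, such that:*

1. *$G_1$ also has v-GNE $\mathbf z^\star$.*
2. *In $G_H$, agent 1 has its data from $G_1$, and the others have theirs from $G_0$.*
3. *The v-GNE $\mathbf z^H$ of $G_H$ satisfies $D:=\|\mathbf z^H-\mathbf z^\star\|>0$.*

*Proof of Lemma 2.* By Assumption 1, $\operatorname{range}A^\top$ is a proper subspace of $\prod_v\operatorname{range}A_v^\top$. After relabeling, there is therefore an arbitrarily small $\tau$ with

$$b:=(A_1^\top\tau,0,\dots,0)\notin\operatorname{range}A^\top.$$

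Form $G_1$ by adding $\tau^\top A_vz_v$ to every $f_v$. Its KKT pair is $(\mathbf z^\star,\lambda^\star-\tau)$. The hybrid $G_H$ has pseudo-gradient $F+b$. By Lemma 1, for small $\tau$ both games lie in $\mathcal C$ and have interior v-GNEs. If $\mathbf z^H=\mathbf z^\star$, subtracting the KKT equations would put $b$ in $\operatorname{range}A^\top$. ∎

Fix an algorithm. Run it on $G_0$ and $G_1$ with the same seed and the same noise $g$, and call the trajectories $\mathbf a(t)$ and $\mathbf b(t)$. Define

$$\tilde{\mathbf z}(t)=(b_1(t),\mathbf a_{-1}(t)),\qquad r(t)=\|\mathbf a(t)-\mathbf z^\star\|^2+\|\mathbf b(t)-\mathbf z^\star\|^2.$$

For each neighbor $u$ of agent 1, set $d_{1u}=b_u-a_u$ and $d_{u1}=a_1-b_1$. Set $d_{vu}=0$ on all other links.

**Lemma 3 (Splicing).** *Run the algorithm on $G_H$ with the same seed. If $w(s)=g(s)+d(s)$ for all $s<t$, then $\mathbf z(t)=\tilde{\mathbf z}(t)$. Moreover,*

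$$\|\tilde{\mathbf z}(t)-\mathbf z^\star\|^2\le r(t),\qquad \|d(t)\|^2\le2Nr(t).\tag{1}$$

*Proof of Lemma 3.* Argue by induction on $t$. In each earlier round, agent 1 receives $a_u+g_{1u}+d_{1u}=b_u+g_{1u}$, as in $G_1$. A neighbor $u$ receives $b_1+g_{u1}+d_{u1}=a_1+g_{u1}$, as in $G_0$. The remaining messages are also those of $G_0$. Each agent thus has the same data and history as in its reference run, and makes the same decision.

The first bound in (1) is immediate. The second follows from $\|d\|^2\le N\|\mathbf a-\mathbf b\|^2$. ∎

The perturbation $d$ is systematic rather than centered. Nevertheless, admissible noise can follow it for a long time with only polynomially small probability.

**Lemma 4 (Following a Prescribed Path).** *Let $q\ge2$ and $q'=q/(q-1)$, and let each $d(t)$ be a function of $\omega$. Put*

$$X_t=1+\sum_{s<t}\big(2\|d(s)\|/\sigma\big)^{q'}.$$

*There is a single $q$-admissible noise process such that, for every $t$,*

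$$\mathbb P\big(w(s)=d(s)\text{ for all }s<t\ \big|\ \omega\big)\ge P_t:=X_t^{-(q-1)}.$$

*Proof of Lemma 4.* Let $U$ be uniform on $(0,1)$ and independent of $\omega$. Set

$$w(t)=\begin{cases}d(t),&U\le P_{t+1},\\[2pt] -\dfrac{P_{t+1}}{P_t-P_{t+1}}\,d(t),&P_{t+1}<U\le P_t,\\[6pt] 0,&U>P_t.\end{cases}$$

The noise follows $d$ before round $t$ whenever $U\le P_t$.

**1. Zero Conditional Mean.** Condition on $\omega$ and the indicators $\mathbf 1\{U\le P_s\}$ for $s\le t$. These determine the past noise. If $U>P_t$, then $w(t)=0$. Otherwise $U$ is uniform on $(0,P_t]$, and the first two cases cancel in expectation.

**2. Moment Bound.** Assume $d(t)\ne0$, since otherwise $w(t)=0$. Let $h=X_{t+1}-X_t$. As $q\ge2$,

$$P_t/P_{t+1}-1\ge h/X_t\ge h/X_{t+1}.$$

Also $P_{t+1}\le h^{1-q}$ and $h^{q-1}=(2\|d(t)\|/\sigma)^q$. Hence

$$\mathbb E[\|w(t)\|^q\mid\omega]=\|d(t)\|^qP_{t+1}\Big[1+\big(P_t/P_{t+1}-1\big)^{1-q}\Big]\le2\|d(t)\|^qh^{1-q}\le\sigma^q.\qquad∎$$

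### 3.3 Convergence Rate

By Lemma 4, noise can overwrite $T$ rounds of signals of amplitude $a$ with probability about $a^{-q}T^{1-q}$. Sending such signals costs $a^2$ in error. Balancing these two quantities gives the exponent.

**Theorem 2 (Lower Bounds).** *Fix the games of Lemma 2 and any multiplier-free algorithm. Let $E_t$ be the sum of its three mean-square errors in round $t$, and let $\bar E=\frac1T\sum_{t<T}E_t$. The following hold with constants $c_0>0$ that depend on neither $T$ nor the algorithm.*

*(a) Let $2\le q<4$. With no noise in $G_0,G_1$ and a suitable $q$-admissible noise in $G_H$,*

$$\bar E\ge c_0T^{-\beta(q)}\quad\text{for all }T\ge1.$$

*(b) Let the noise in all three games be i.i.d. $\mathcal N(0,\varsigma^2I)$ with $\varsigma>0$, independent of $\omega$. If the algorithm is affine on these games, then $\bar E\ge c_0T^{-1/2}$ for all $T\ge1$.*

*(c) Under the noise in (b), every algorithm has $\bar E\ge c_0(\log T)/T$ for all large $T$.*

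*Proof of Theorem 2.*

**1. Choice of a Round.** Apply Lemma 3 with $g=0$ for (a), and with $g$ the Gaussian noise for (c). In both cases $\mathbb Er(s)\le E_s$. Fix $T$. We may assume $\bar E\le D^2/16$, since otherwise the claims hold. Choose $t<T$ with $E_t\le\bar E$. By (1) and Markov's inequality,

$$\mathbb P\big(\|\tilde{\mathbf z}(t)-\mathbf z^\star\|\le D/2\big)\ge3/4.\tag{2}$$

**2. Arbitrary Algorithms.** In $G_H$, use the noise of Lemma 4, which does not depend on $T$. Since $q'\le2$, Jensen's inequality and (1) give

$$\mathbb EX_t\le X:=1+T\big(8N\bar E/\sigma^2\big)^{q'/2}.$$

With probability at least $1/2$, the seed satisfies both $X_t\le4X$ and the event in (2). Given such a seed, $\mathbf z(t)=\tilde{\mathbf z}(t)$ with probability at least $(4X)^{1-q}$. That point is at distance at least $D/2$ from $\mathbf z^H$. Thus

$$\bar E\ge\frac{D^2}8(4X)^{1-q}\ge\frac{D^2}{8^q}\min\Big\{1,\ T^{1-q}\Big(\frac{\sigma^2}{8N\bar E}\Big)^{q/2}\Big\}.$$

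Either $\bar E\ge D^28^{-q}$, or $\bar E^{(q+2)/2}$ is at least a constant times $T^{1-q}$. This proves (a).

**3. Affine Algorithms.** In each game, the error vector equals $m_t+\sum_{s<t}S_{ts}w(s)$ for deterministic $m_t$ and $S_{ts}$. Under any 2-admissible noise of level $\sigma=\varsigma$, including zero noise, the summands are orthogonal. The mean-square error is therefore at most

$$\|m_t\|^2+\varsigma^2\sum_{s<t}\|S_{ts}\|_{\mathrm F}^2.$$

This expression is exactly the error under the Gaussian noise. Hence (b) follows from (a) with $q=2$.

**4. Gaussian Noise.** Let $\mathbb P_0$ be the law of $(\omega,g(0),\dots,g(t-1))$, and let $\mathbb Q$ be the law with $g$ replaced by $g+d$. The vector $d(s)$ depends only on $\omega$ and the earlier values of $g$. By induction, those values can be recovered from $\omega$ and the earlier values of $g+d$. The chain rule for relative entropy therefore gives

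$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_0)=\frac1{2\varsigma^2}\sum_{s<t}\mathbb E\|d(s)\|^2\le\frac{NT\bar E}{\varsigma^2}.$$

Let $B$ be the event that the run on $G_H$ has $\|\mathbf z(t)-\mathbf z^\star\|\le D/2$. Lemma 3 and (2) give $\mathbb Q(B)\ge3/4$. Markov's inequality gives $\mathbb P_0(B)\le4\bar E/D^2$. By data processing,

$$\frac{NT\bar E}{\varsigma^2}\ge\frac34\log\frac{D^2}{4\bar E}-\log2.$$

Either $\bar E\ge T^{-1/2}$, or the right side is at least $\frac38\log T$ minus a constant. This proves (c). ∎

**Remark 1.** For a deterministic algorithm, the noise in (a) can be drawn before play begins. For a randomized one, it depends on the seed. Its moments are bounded, but its conditional moments need not be. Part (b) uses ordinary Gaussian noise. On quadratic games in $\mathcal C_0$, it covers the forward and forward–backward schemes of [1], with any predetermined step sizes, momentum or averaging of the decisions.

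**Remark 2.** Theorem 2 also holds for shared inequalities $A\mathbf z\le\mathbf c$ when $\lambda^\star>0$. For small $\tau$, all three KKT multipliers stay positive, so the three v-GNEs are those of the equality problems.

## 4 Algorithms Attaining the Bounds

Superscripts index iterations, each of which lasts many rounds. The constants $\alpha$ and $\rho$ are those of Lemma 1. The proofs use the following fact, obtained by induction on $u_k/s_k$ for $s_k>0$:

$$u_{k+1}\le(\rho+o(1))u_k+Cs_k,\quad\liminf_k s_{k+1}/s_k>\rho\quad\Longrightarrow\quad u_k=O(s_k).\tag{3}$$

### 4.1 A Fully Distributed Algorithm

Algorithm 1 is a batched Euler discretization of the dynamics in [1], with a leak $\theta_k$. The leak is a form of iterative Tikhonov regularization [15]. Here its purpose is to make the agents forget their private noise.

> **Algorithm 1.** Batched Primal–Dual Iteration for Each Agent $v$
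>
> **Input:** $z_v^0=0$, $\lambda_v^0=0$, batch sizes $m_k$, leaks $\theta_k$. For $k=0,1,\dots$:
>
> 1. Play $z_v^k$ for $m_k$ rounds. Form $\hat{\mathbf z}_{[v]}^k$ from $z_v^k$ and the averages of the received messages.
> 2. $z_v^{k+1}=z_v^k-\alpha\big(F_v(\hat{\mathbf z}_{[v]}^k)+A_v^\top\lambda_v^k\big)$.
> 3. $\lambda_v^{k+1}=(1-\theta_k)\lambda_v^k+\alpha\big(A\hat{\mathbf z}_{[v]}^k-\mathbf c\big)$.

Agent $v$ stores multipliers only for its own constraints. For the analysis, keep all entries of $\lambda_v^k$, and fill the unobserved blocks of $\hat{\mathbf z}_{[v]}^k$ with their true values. This changes no decision.

For comparison, define the *sharing variant*. Each constraint has an owner among its participants. Only the owner updates the multiplier, and it transmits this multiplier in every round under the same noise assumption. The other participants use the batch average.

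**Theorem 3 (Bounded Variance).** *The following hold uniformly over $\mathcal C_0$ and all 2-admissible noise.*

*(a) With $\theta_k=0$ and $m_k=\lceil\rho^{-k}\rceil$, Algorithm 1 has $\mathbb E\|\mathbf z(t)-\mathbf z^\infty\|^2=O(1/t)$ for a random GNE $\mathbf z^\infty$.*

*(b) With the same parameters, the sharing variant has $e_t=O(1/t)$.*

*(c) With $\theta_k=2/(k+2)$ and $m_k=(k+1)^3$, Algorithm 1 has $e_t=O(t^{-1/2})$.*

*Proof of Theorem 3.*

**1. Multiplier Deviations.** The errors $\eta_v^k=\hat{\mathbf z}_{[v]}^k-\mathbf z^k$ are martingale differences in $k$, and $\|\eta_v^k\|_{L^2}\le\sigma m_k^{-1/2}$. Define a reference multiplier by $\lambda^0=0$ and

$$\lambda^{k+1}=(1-\theta_k)\lambda^k+\alpha(A\mathbf z^k-\mathbf c).$$

With $\Delta_v^k=\lambda_v^k-\lambda^k$ and $x^k=(\mathbf z^k,\lambda^k)$,

$$\Delta_v^{k+1}=(1-\theta_k)\Delta_v^k+\alpha A\eta_v^k,\tag{4}$$

$$x^{k+1}=\Phi(x^k)-\big(\alpha(A_v^\top\Delta_v^k)_v,\ \theta_k\lambda^k\big)+O(\|\eta^k\|).\tag{5}$$

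**2. No Leak.** By (4), $\Delta^k$ converges in $L^2$, with $\|\Delta^k-\Delta^\infty\|_{L^2}=O(\rho^{k/2})$. Let $x^\infty$ be the fixed point of $\Phi$ after replacing $F_v$ by $F_v+A_v^\top\Delta_v^\infty$. It has bounded $L^2$ norm. Its primal part is a GNE, with local multipliers $\lambda^\infty+\Delta_v^\infty$.

Let $u_k$ be the $L^2$ norm of $\|x^k-x^\infty\|_*$. Equation (5) gives $u_{k+1}\le\rho u_k+C\rho^{k/2}$, so $u_k^2=O(\rho^k)$ by (3). Since $t=O(\rho^{-k})$ during iteration $k$, (a) follows.

**3. Shared Multipliers.** Now let $\lambda^k$ consist of the owners' multipliers. Then $x^{k+1}-\Phi(x^k)$ has $L^2$ norm $O(\rho^{k/2})$. The same recursion, centered at $x^\star$, proves (b).

**4. Vanishing Leak.** Equation (4) telescopes to

$$k(k+1)\Delta_v^k=\alpha\sum_{j<k}(j+1)(j+2)A\eta_v^j.$$

By orthogonality, the right side has second moment $O(k^2)$. Hence $\|\Delta^k\|_{L^2}=O(1/k)$.

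Let $u_k$ be the $L^2$ norm of $\|x^k-x^\star\|_*$. Using $\|\lambda^k\|\le R+C\|x^k-x^\star\|_*$ in (5) gives

$$u_{k+1}\le(\rho+C\theta_k)u_k+C/(k+1).$$

Thus $u_k=O(1/k)$. Since $t\le(k+1)^4$ during iteration $k$, (c) follows. ∎

### 4.2 Noise with Higher Moments

By Theorem 2(b), only a nonlinear algorithm can benefit from higher moments. The one below encodes digits in small oscillations of the decisions and discards transmissions that look too noisy. Its analysis uses a Fuk–Nagaev-type bound [16], proved with an exponential process in the manner of [17].

**Lemma 5 (Large Sums with Small Energy).** *Let $\xi_1,\dots,\xi_m$ be real martingale differences. For $K\ge q\ge2$ and $0<b\le x$,*

$$\mathbb P\Big(\Big|\sum_j\xi_j\Big|\ge x,\ \sum_j\xi_j^2\le b^2\Big)\le C_K\Big[(b/x)^K+x^{-q}\sum_j\mathbb E|\xi_j|^q\Big].$$

*Proof of Lemma 5.* Scale so that $x=1$. Let $S_j$ and $V_j$ be the partial sums of $\xi$ and $\xi^2$. Put

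$$\varphi(s)=\tfrac K2\log(b^2+s^2),\qquad Y_j=\exp\big(\varphi(S_j)-2K^2V_j/b^2\big).$$

We have $|\varphi'(s)|\le K(b^2+s^2)^{-1/2}$ and $\varphi''\le K/b^2$. With $u=\varphi'(S_{j-1})\xi_j$, Taylor's theorem gives

$$Y_j/Y_{j-1}\le e^{u-u^2}\le1+u+|2u|^q.$$

For $u\ge-\frac12$, the last step uses $u-u^2\le\log(1+u)$. For $u<-\frac12$, it uses $e^{u-u^2}\le1$ and $|2u|^q\ge|u|$.

Let $I$ be the first index with $|S_I|\ge1$, or $m$ if there is none. For $j\le I$, we have $Y_{j-1}|\varphi'(S_{j-1})|^q\le K^q2^{K/2}$. The term linear in $u$ has conditional mean zero, so

$$\mathbb EY_I\le b^K+(2K)^q2^{K/2}\sum_j\mathbb E|\xi_j|^q.$$

On the event in the statement, $Y_I\ge e^{-2K^2}$. Markov's inequality finishes the proof. ∎

Fix $2\le q<4$ and write $\beta=\beta(q)<1$. For a budget $M$, set

$$\varepsilon=M^{-\beta/2},\qquad J=\lceil\log_2(1/\varepsilon)\rceil,\qquad\kappa=M^{-(1-\beta)/4}.$$

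The definition of $\beta$ is equivalent to

$$M^{1-q}\varepsilon^{-q}=\varepsilon^2.\tag{6}$$

In a *slot* of length $m$ and value $s$, the sender alternately adds $s$ and $-s$ to the first coordinate of a fixed baseline decision for $2m$ rounds. All other agents hold their baselines. The receiver takes half-differences of consecutive pairs and obtains $y_j=s+\xi_j$ for $j=1,\dots,m$, with mean $\bar y$. All slots occur at predetermined times. Hence the $\xi_j$ are martingale differences with $\mathbb E|\xi_j|^q\le\sigma^q$.

Algorithm 2 follows the classical pattern of retransmission until acknowledgment.

> **Algorithm 2.** Transmission of a Sign $b\in\{\pm1\}$ with Index $1\le i\le J$
>
> The sender starts *active* and the receiver *undecided*. For $\ell=1,\dots,J$:
>
> 1. Set $a=2^\ell\varepsilon$ and $m=\lceil M/(i\ell)^2\rceil$. Call a slot of length $m$ *clean* if $\|y\|\le\kappa ma$.
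> 2. The sender uses a slot of value $ba$ if active, and $0$ otherwise. If the slot is clean, an undecided receiver decides on the sign of $\bar y$.
> 3. The receiver uses a return slot of value $a$ if undecided, and $0$ otherwise. If this slot is clean and $\bar y<a/2$, the sender becomes inactive.
>
> Ties, and a receiver that never decides, default to $+1$.

**Lemma 6 (Reliability and Cost).** *There is $M_0$ such that the following hold for $M\ge M_0$, even if $b$ depends on past noise. Algorithm 2 takes $O(M/i^2)$ rounds and errs with probability $O(i^6\varepsilon^2)$. Every slot value has $\mathbb Es^2=O(\varepsilon^2)$.*

*Proof of Lemma 6.* Choose $M_0$ so that, for $M\ge M_0$, every slot has $\kappa\le1/4$, $\kappa^2m\ge4$ and $\kappa^2m\varepsilon^2\ge1$. This is possible because $\kappa^2m\varepsilon^2\ge M^{(1-\beta)/2}/J^4$. Summing the slot lengths gives the duration.

**1. One Slot.** Call a slot *wrong* if $|\bar y-s|\ge a/2$. The signal has norm $|s|\sqrt m\le\kappa ma/2$, so an unclean slot has $\|\xi\|>\kappa ma/2$. Second moments give

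$$\mathbb P(\text{unclean or wrong})\le\frac{8\sigma^2}{\kappa^2ma^2}\le8\sigma^24^{-\ell}.\tag{7}$$

A clean and wrong slot has $\|\xi\|\le2\kappa ma$ and $|\sum_j\xi_j|\ge ma/2$. Lemma 5 with $K=4/(1-\beta)$, together with (6), gives

$$\mathbb P(\text{clean and wrong})\le C\big(M^{-1}+m^{1-q}a^{-q}\big)\le C\big(M^{-1}+(i\ell)^64^{-\ell}\varepsilon^2\big).\tag{8}$$

Both estimates bound events defined by the noise alone, so they hold however $b$ was chosen.

**2. Correctness.** Suppose that no slot is both clean and wrong. Then the sender stays active while the receiver is undecided, and the first clean forward slot is decoded correctly. An error therefore requires a clean and wrong slot, or an unclean final forward slot. By (7) and (8), its probability is

$$O(J/M+i^6\varepsilon^2+4^{-J})=O(i^6\varepsilon^2).$$

**3. Amplitude.** In attempt 1, $s^2\le4\varepsilon^2$. If both slots of attempt $\ell$ are clean and not wrong, all later values are zero. By (7), a slot of attempt $\ell+1$ therefore has

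$$\mathbb Es^2\le4^{\ell+1}\varepsilon^2\cdot16\sigma^24^{-\ell}=O(\varepsilon^2).\qquad∎$$

**Theorem 4 (Exact Rate).** *For $2\le q<4$, some deterministic multiplier-free algorithm has $e_t=O(t^{-\beta(q)})$ on $\mathcal C_0$.*

*Proof of Theorem 4.* The algorithm simulates the sharing variant. Iteration $k$ uses the budget $M=\lceil M_0\rho^{-k}\rceil$, with the corresponding $\varepsilon_k$ and $J$. The agents first play $\mathbf z^k$ for $M$ rounds and average their messages. Each owner then conveys its multiplier to each other participant, in a fixed order and with baseline $\mathbf z^k$. Finally, all agents update.

**1. Sending a Multiplier.** Let $\bar\lambda_j$ be $\lambda_j^k$ clipped to $[-R,R]$, and write $\bar\lambda_j=R\sum_{i\ge1}b_i2^{-i}$ with $b_i=\pm1$. For each $i\le J$, send $b_i$ by Algorithm 2 with index $i$. Send the overflow $\lambda_j^k-\bar\lambda_j$ as the value of one further slot of length $M$.

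The receiver adds the mean of that slot to the decoded expansion. By Lemma 6 and Minkowski's inequality, its $L^2$ error is at most

$$R2^{-J}+C\sum_i2^{-i}i^3\varepsilon_k+\sigma M^{-1/2}=O(\varepsilon_k).$$

**2. Convergence.** Consequently $\|x^{k+1}-\Phi(x^k)\|_{L^2}=O(\varepsilon_k)$. Since $\varepsilon_{k+1}/\varepsilon_k\to\rho^{\beta/2}>\rho$, (3) gives $\|x^k-x^\star\|_{L^2}=O(\varepsilon_k)$.

**3. Played Decisions.** These differ from $\mathbf z^k$ only by slot values. The digit slots have $L^2$ size $O(\varepsilon_k)$ by Lemma 6. So does the overflow, since it is at most $|\lambda_j^k-\lambda_j^\star|$ in absolute value.

Iteration $k$ takes $O(M)$ rounds and the budgets grow geometrically, so $t=O(M)$ throughout it. Hence $e_t=O(M^{-\beta})=O(t^{-\beta})$. ∎

### 4.3 Individual Constraints

With individual constraints, the contraction of Lemma 1 is no longer available. I replace it by a cutting-plane method, following the idea of [18]. The proof uses Grünbaum's theorem [19]: a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

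**Theorem 5 (The Full Class).** *For $2\le q<4$, some deterministic multiplier-free algorithm has $e_t=O(t^{-\beta(q)}\log^4t)$ on $\mathcal C$.*

*Proof of Theorem 5.* The algorithm runs in epochs $k\ge1$. Put $h=2^{-k}$ and $\Gamma=R^2/(\delta h^2)$.

**1. Penalization.** Let $\Pi_Z$ be the projection onto $Z$, and define

$$F_\Gamma(\mathbf z)=F(\mathbf z)+\Gamma(\mathbf z-\Pi_Z\mathbf z)+\Gamma A^\top(A\mathbf z-\mathbf c).$$

Agent $v$ can evaluate block $v$. This map is $\delta$-strongly monotone and $L'$-Lipschitz, with $L'=L+\Gamma(1+\|A\|^2)$.

Let $\mathbf z'$ be its zero, and put $p_1=\mathbf z'-\Pi_Z\mathbf z'$ and $p_2=A\mathbf z'-\mathbf c$. Subtract the KKT equation, pair with $\mathbf z'-\mathbf z^\star$, and use the monotonicity of $\mathcal N_Z$. This gives

$$\delta\|\mathbf z'-\mathbf z^\star\|^2\le\langle\nu^\star-\Gamma p_1,p_1\rangle+\langle\lambda^\star-\Gamma p_2,p_2\rangle\le R^2/(2\Gamma).$$

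Thus $\|\mathbf z'-\mathbf z^\star\|\le h$.

**2. A Protocol with Few Bits.** Every agent maintains a convex body, initially the ball of radius $R+2$ about the origin. Put $r_0=\delta h/(4L')$. At the current centroid $\mathbf y$, the agents broadcast rounded blocks of $F_\Gamma(\mathbf y)$ along a spanning tree. Using $O(k)$ bits, they obtain a common vector $g$ with $\|g-F_\Gamma(\mathbf y)\|\le\delta r_0/2$.

If $\|g\|\le\delta h/2$, they output $\mathbf y$. Strong monotonicity then gives $\|\mathbf y-\mathbf z'\|\le h$.

Otherwise $r:=\|\mathbf y-\mathbf z'\|\ge r_0$, and therefore

$$g^\top(\mathbf y-\mathbf z')\ge\delta r^2/2,\qquad\|g\|\le2L'r.$$

The agents intersect the body with $\{\mathbf z:g^\top(\mathbf z-\mathbf y)\le0\}$. By the last display, this retains the ball of radius $\delta r_0/(4L')=2^{-O(k)}$ about $\mathbf z'$. Grünbaum's theorem forces termination within $O(k)$ steps. After padding, the protocol sends $O(k^2)$ bits on a fixed schedule.

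**3. Noisy Links.** Send each bit by Algorithm 2 with $i=1$ and $M=M_02^k$. Each agent's baseline is its own block of its previous output, or zero if it obtained none. Baselines are thus bounded even after a bit error.

Epoch $k$ contains an error with probability $O(k^22^{-\beta k})$. By Steps 1 and 2 and Lemma 6, the mean-square error during epoch $k+1$ is $O(k^22^{-\beta k})$. Its rounds satisfy $k=O(\log t)$ and $t=O(k^22^k)$, which gives the claim. ∎

*Proof of Theorem 1.* For $q<4$, Theorem 2(a) excludes $e_t=o(t^{-\beta(q)})$, and Theorems 4 and 5 give the upper bounds.

Let $q\ge4$. Gaussian noise with small $\varsigma$ is $q$-admissible, so Theorem 2(c) excludes $e_t=o(1/t)$. Conversely, $q$-admissible noise is $q_0$-admissible for every $q_0\in[2,4)$, and $\beta(q_0)\to1$ as $q_0\to4$. Theorems 4 and 5 therefore attain every exponent below 1. ∎

## 5 Conclusion and Discussion

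Over exact links, equal initialization can replace multiplier sharing. Over noisy links, the scheme of [1] with batching still finds some GNE at rate $1/t$ on $\mathcal C_0$. Selecting the v-GNE from decisions alone is polynomially slower in the worst case exactly when $q<4$.

The algorithms of Theorems 4 and 5 are meant to establish sharpness. They encode multipliers or gradients in the decisions, so they offer no privacy. Theorem 4 also shows that the word "affine" cannot be removed from Theorem 2(b).

### 5.1 Future Work

The constants here are not optimized in the number of agents or the network. It also remains open whether the logarithms in Theorem 5 are needed, and whether the exact rate $1/t$ is attained for $q\ge4$.
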